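# What a Zero-Forcing Adversary Must Learn From Keyless Over-the-Air Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-antenna adversary defeats over-the-air computation (AirComp) by zero-forcing (ZF) once it can isolate every user. This paper asks what a smaller array must learn when the users may encode freely but share no keys. We consider a sum over a prime field, static channels, exact channel inversion, unrestricted block length, and a passive noiseless adversary that colludes with the server. For every channel matrix, we determine the unavoidable leakage in two settings. For one-way transmission with perfect secrecy, it is generated by the input combinations with coefficients in {−1, 0, 1} that some beamformer can form. With server feedback, statistical secrecy, and a known adversary channel, it is generated by those with coefficients in {0, 1}. For one-way statistical secrecy with a known channel, we give bounds that meet for a single-antenna adversary; the general case remains open. With K users and Rayleigh fading to the adversary, K − 1 antennas leave nothing hidden, whereas against K − 2 antennas a scheme that knows only the fading law reveals nothing but the sum, outside an outage event of any prescribed probability.**

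***Index Terms*—Over-the-air computation, federated learning, secure aggregation, zero-forcing, perfect secrecy.**

TABLE I
NOTATION AND DEFINITIONS

| Notation | Definition |
|---|---|
| $K$, $N$ | Numbers of users and of adversary antennas |
| $w_k\in\mathbb F_q$ | Input of user $k$, with $q$ prime |
| $h_k$, $\boldsymbol G$ | Channels to the server and to the adversary |
| $\mathcal V$ | Space of combinations that can be beamformed |
| $\mathcal T$, $\mathcal B$ | Vectors of $\mathcal V$ with entries in $\{-1,0,1\}$ and in $\{0,1\}$ |
| $\mathcal S^\circ$ | Input shifts orthogonal to $\mathcal S$ modulo $q$ |
| $\varepsilon$, $\zeta$ | Decoding error and leakage |

## I. INTRODUCTION

In AirComp-based federated learning (FL), the users invert their channels so that the server receives the sum of their updates. Feng *et al.* [1] observed that a second receiver sees different combinations of the same signals. With $N\ge K$ antennas, it recovers each user's signal by ZF. They responded by optimizing the power and the Gaussian artificial noise, and noted in a footnote that complete separation fails when $N<K$.

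### A. Motivation and Challenges

Incomplete separation does not imply privacy. With $N<K$, the adversary still observes $N$ combinations of the signals, and Gaussian noise obscures them only by degrading the sum. This raises the following question. *For a given adversary channel, which information about the inputs must leak under every encoding?*

A converse must cover arbitrary randomized encoders of any length. A scheme must protect against a receiver that sees everything the server sees, without keys or correlated noise. It turns out that the answer is not determined by the rank of the channel. It depends on which very small integer vectors lie in its row space.

### B. Related Work

Channel noise was used for differential privacy in [2], and multi-antenna servers were analyzed in [3]. The schemes in [4]–[6] use correlated noise that cancels at the server, and [7] uses a friendly jammer. They provide differential privacy or lower bounds on the adversary's estimation error.

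The closest work is that of Vatedka, Kashyap, and Thangaraj [8], who achieved perfect secrecy for two users against a relay by means of compactly supported characteristic functions. Our one-way scheme builds on their idea. Vatedka and Kashyap [9] treated two users with unequal gains. Secure modular sums over multiple-access channels were also studied in [10], [11], and jamming without knowledge of the eavesdropper's channel in [12]. Zhao and Sun [13] characterized the feasibility of secure summation from pre-shared groupwise keys. To our knowledge, no earlier work characterizes the leakage of keyless aggregation for an arbitrary adversary matrix.

### C. Contribution

The results below hold in the model of Section II.

- We show that, for one-way schemes with perfect secrecy, the unavoidable leakage is exactly the set of signed partial sums that the adversary can beamform (Theorem 1). The optimal encoder depends on the adversary's channel through one scalar.
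- We show that, with feedback, statistical secrecy, and a known channel, it is exactly the set of unsigned partial sums that can be beamformed (Theorem 2). One broadcast suffices.
- We give a one-way statistically secure scheme for a known channel (Theorem 3). It is optimal for $N=1$. On some channels it hides $K-1$ dimensions of the input where perfect secrecy can hide only one.
- We show that the antenna threshold under Rayleigh fading is $K-1$, and give explicit power and block length bounds below it (Theorem 4).

Section II states the model, and Section III presents the schemes. Section IV gives the leakage analysis, Section V evaluates it on examples, and Section VI concludes.

*Notation.* $\mathbf 1_S$ is the indicator vector of a set $S$ of users, $\mathbf 1$ is the all-one vector, and $\boldsymbol e_k$ is the $k$-th unit vector. $H_2$ is the binary entropy function, and $\mathrm i=\sqrt{-1}$. The characteristic function of a complex vector $\boldsymbol s$ is $\boldsymbol t\mapsto\mathbb E\exp(\mathrm i\,\mathrm{Re}\,\boldsymbol t^T\boldsymbol s)$.

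## II. SYSTEM MODEL

### A. Aggregation Model

Each of $K\ge2$ users holds $w_k\in\mathbb F_q$, for example one entry of a quantized gradient. The server wants $\mathbf 1^T\boldsymbol w\in\mathbb F_q$. The users have independent private randomness and no shared secrets.

As in [1], the channels are static and user $k$ transmits $s_k/h_k$, where $h_k\neq0$. In each slot the server receives

$$y=\mathbf 1^T\boldsymbol s+m,\qquad m\sim\mathcal{CN}(0,\sigma^2). \tag{1}$$

We require $\mathbb E|s_k|^2\le P$, with $P>0$ arbitrary but fixed. The number of slots is finite but unrestricted.

In a *one-way* scheme, the signals of user $k$ depend only on its input and its randomness. In a *feedback* scheme, they may also depend on earlier public broadcasts by the server. Users do not overhear one another.

### B. Privacy Threat Model

The adversary has the channel matrix $\boldsymbol G\in\mathbb C^{N\times K}$, and hence the effective matrix $\boldsymbol A=\boldsymbol G\,\mathrm{diag}(h_1,\dots,h_K)^{-1}$. It is passive, has unlimited computing power, and colludes with the server. We place no trust in receiver noise. The adversary's *view* therefore consists of everything the server knows, together with $\mathbf 1^T\boldsymbol s$ and $\boldsymbol A\boldsymbol s$ in every slot.

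Let $\mathcal V\subseteq\mathbb C^K$ be spanned by $\mathbf 1$ and the rows of $\boldsymbol A$. The adversary can form $\boldsymbol t^T\boldsymbol s$ for every $\boldsymbol t\in\mathcal V$. Define

$$\mathcal T=\mathcal V\cap\{-1,0,1\}^K,\qquad \mathcal B=\mathcal V\cap\{0,1\}^K. \tag{2}$$

The attack in [1] is the case in which $\mathcal B$ contains every $\boldsymbol e_k$.

### C. Hidden Subspaces

*Definition 1 (Hiding):* A scheme has *error* $\varepsilon$ if, for every $\boldsymbol w$, the server outputs $\mathbf 1^T\boldsymbol w$ with probability at least $1-\varepsilon$. It has *leakage* $\zeta$ on a subspace $\mathcal D\subseteq\mathbb F_q^K$ if the views under $\boldsymbol w$ and $\boldsymbol w+\boldsymbol d$ are within total variation distance $\zeta$ for all $\boldsymbol w$ and all $\boldsymbol d\in\mathcal D$.

The subspace is *perfectly hideable* if $\varepsilon$ can be made arbitrarily small with $\zeta=0$. It is *statistically hideable* if $\varepsilon$ and $\zeta$ can be made arbitrarily small together.

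For a set $\mathcal S$ of integer vectors, write

$$\mathcal S^\circ=\{\boldsymbol d\in\mathbb F_q^K:\ \boldsymbol a^T\boldsymbol d=0 \text{ in }\mathbb F_q\text{ for all }\boldsymbol a\in\mathcal S\}.$$

Hiding $\mathcal S^\circ$ means revealing at most the values $\boldsymbol a^T\boldsymbol w$, $\boldsymbol a\in\mathcal S$. *Secure aggregation* means hiding $\{\mathbf 1\}^\circ$.

## III. PROPOSED KEYLESS AGGREGATION

### A. Band-Limited Encoding

Each user transmits wide noise whose density has a periodic ripple. The input sets the phase of the ripple.

Fix an integer $L\ge1$ and $0<\gamma\le1$. Let $\rho_1$ be the probability density on $\mathbb R$ proportional to $(\sin(ax)/x)^4$, with $a=\gamma/(4\sqrt2)$. Its variance is $24/\gamma^2$, and its characteristic function vanishes outside $(-\gamma/\sqrt2,\gamma/\sqrt2)$. Put $\rho(z)=\rho_1(\mathrm{Re}\,z)\rho_1(\mathrm{Im}\,z)$. Its characteristic function satisfies $\hat\rho(t)=0$ for $|t|\ge\gamma$.

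For the ripple, we take the Fejér–Korovkin kernel

$$\kappa(x)=\frac{2}{L+2}\Big|\sum_{j=0}^L\sin\frac{\pi(j+1)}{L+2}\,e^{\mathrm ijx}\Big|^2=\sum_{|j|\le L}c_je^{-\mathrm ijx}.$$

It has $c_0=1$ and $c_1=\cos\frac{\pi}{L+2}$. For $L=1$, it equals $1+\cos x$.

The nonnegative function $p_\theta(z)=\rho(z)\kappa(\mathrm{Re}\,z-\theta)$ has the transform

$$\varphi_\theta(t)=\sum_{|j|\le L}c_je^{\mathrm ij\theta}\hat\rho(t-j). \tag{3}$$

Since $\varphi_\theta=\hat\rho$ near $t=0$, $p_\theta$ is a probability density with second moment $48/\gamma^2$.

**Algorithm 1** Band-Limited Aggregation

1. Set $\lambda=\gamma\sqrt{P/48}$ and $\ell=\lceil\log_2q\rceil$.
2. For each batch $j=0,\dots,\ell-1$:
   - User $k$ sets $\theta_k=2\pi2^jw_k/q$. In each of $n_0$ slots, it sends $s_k=\lambda z$ with a fresh sample $z\sim p_{\theta_k}$.
   - The server averages $\exp(\mathrm i\,\mathrm{Re}\,y/\lambda)$ over the batch and records the argument $\psi_j$.
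3. The server outputs a $W\in\mathbb F_q$ such that, for every $j$, the angle $2\pi2^jW/q$ is at circular distance less than $\pi/3$ from $\psi_j$.

The doubling of the phase follows Kitaev [14].

*Lemma 1:* Let $A_0=c_1^K\exp(-12\sigma^2/(\gamma^2P))$.

(a) Algorithm 1 has error at most $4\ell\exp(-3n_0A_0^2/16)$.

(b) Suppose that every $\boldsymbol a\in\{-L,\dots,L\}^K\setminus\mathcal V$ has $\ell_\infty$-distance at least $\gamma$ from $\mathcal V$. Then the law of the view depends on $\boldsymbol w$ only through the values $\boldsymbol a^T\boldsymbol w\in\mathbb F_q$ with $\boldsymbol a\in\mathcal V\cap\{-L,\dots,L\}^K$.

*Proof:* (a) By (3), $\varphi_\theta(1)=c_1e^{\mathrm i\theta}$. Hence

$$\mathbb E\exp(\mathrm i\,\mathrm{Re}\,y/\lambda)=A_0\exp\Big(\mathrm i\sum_k\theta_k\Big).$$

Apply Hoeffding's inequality to the real and imaginary parts. A batch average deviates from this mean by $A_0\sqrt3/2$ or more with probability at most $4\exp(-3n_0A_0^2/16)$. If no batch deviates that much, the true sum passes the test in Step 3.

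Suppose that both $W$ and $W'$ pass, and put $x=(W-W')/q$. Let $\|\cdot\|$ denote distance to the nearest integer. Then $\|2^jx\|<1/3$ for all $j<\ell$. Whenever $\|u\|$ and $\|2u\|$ are both below $1/3$, we have $\|2u\|=2\|u\|$. Thus $\|x\|<2^{1-\ell}/3<1/q$, and $W=W'$.

(b) The law of $(\mathbf 1^T\boldsymbol s,\boldsymbol A\boldsymbol s)$ in one slot is determined by the characteristic function of $\boldsymbol s/\lambda$ on $\mathcal V$. At $\boldsymbol t\in\mathcal V$, it equals

$$\prod_k\varphi_{\theta_k}(t_k)=\sum_{\boldsymbol a\in\{-L,\dots,L\}^K}e^{\mathrm i\boldsymbol a^T\boldsymbol\theta}\prod_kc_{a_k}\hat\rho(t_k-a_k).$$

A term is nonzero only if $\|\boldsymbol t-\boldsymbol a\|_\infty<\gamma$, which forces $\boldsymbol a\in\mathcal V$. The factor $e^{\mathrm i\boldsymbol a^T\boldsymbol\theta}$ depends only on $\boldsymbol a^T\boldsymbol w$ modulo $q$. Given $\boldsymbol w$, the slots and the receiver noise are independent, so the claim extends to the whole view. ■

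### B. Null-Space Trials

The statistical schemes assume that $\mathcal V$ is known. Choose $\boldsymbol v\in\mathbb C^K$ with $|v_k|^2\le P$ such that

$$\boldsymbol t^T\boldsymbol v=0\ \text{ for all }\boldsymbol t\in\mathcal V,\qquad \boldsymbol a^T\boldsymbol v\ne0\ \text{ for all }\boldsymbol a\in\{-1,0,1\}^K\setminus\mathcal V. \tag{4}$$

Such a vector exists because the second condition removes finitely many proper subspaces from the annihilator of $\mathcal V$.

In a *trial*, user $k$ draws a private bit $b_k$ and sends $b_kv_k$. The outcomes $\boldsymbol b=\mathbf 0$ and $\boldsymbol b=\mathbf 1$ give the same view. We call such trials *constant*.

The value $\boldsymbol v^T\boldsymbol b$ lies in a finite set. By repeating the same signal, the users let the server recover it in all trials with probability tending to one. A user can likewise *announce* a symbol by repeating it in slots of its own. We assume this repetition throughout.

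### C. Masked Aggregation

*Definition 2 (Masking procedure):* A masking procedure for $\boldsymbol d\in\mathbb F_q^K$ is a sequence of input-independent protocols, each leaving user $k$ with a mask $R_k\in\mathbb F_q$, such that:

1. The server recovers $\mathbf 1^T\boldsymbol R$ with probability tending to one.
2. There is a random variable $\Xi$ that determines the view and satisfies $\boldsymbol R=\boldsymbol r(\Xi)+U\boldsymbol d$ for some function $\boldsymbol r$. Here $(\Xi,U)$ is at vanishing total variation distance from $(\Xi,U')$, where $U'$ is uniform on $\mathbb F_q$ and independent of $\Xi$.

*Lemma 2:* If $\mathcal D$ is spanned by vectors that have masking procedures, then $\mathcal D$ is statistically hideable. The scheme is one-way if the procedures are.

*Proof:* Run the procedures independently and in parallel. Each user announces its input plus all its masks, and the server subtracts the known mask totals from the sum of the announcements.

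Replace every $U$ by $U'$, at vanishing cost in total variation. Given the variables $\Xi$, the announced vector is then uniform on a coset of $\mathcal D$. Adding an element of $\mathcal D$ to $\boldsymbol w$ does not change this coset. ■

## IV. PRIVACY LEAKAGE ANALYSIS

### A. One-Way Transmission With Perfect Secrecy

*Theorem 1 (Signed partial sums):* A subspace $\mathcal D$ is perfectly hideable by one-way schemes if and only if $\mathcal D\subseteq\mathcal T^\circ$. Every one-way scheme with zero leakage on some $\mathcal D\not\subseteq\mathcal T^\circ$ has error at least $1/2$. In particular, one-way perfectly secure aggregation is possible if and only if $\mathcal T=\{\mathbf 0,\mathbf 1,-\mathbf 1\}$.

*Proof:* See Appendix A. ■

Thus a beamformed combination such as $s_1+2s_2$ does not in itself force any leakage, while $s_1-s_2$ does. The converse needs no power constraint. It also holds when the adversary's antennas have Gaussian noise of any variance.

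### B. Transmission With Feedback

*Theorem 2 (Unsigned partial sums):* A subspace $\mathcal D$ is statistically hideable by feedback schemes that know $\mathcal V$ if and only if $\mathcal D\subseteq\mathcal B^\circ$. One broadcast suffices. If $\mathcal D\not\subseteq\mathcal B^\circ$, every scheme, with any number of broadcasts, satisfies

$$\zeta\ge1-2\sqrt\varepsilon. \tag{5}$$

*Proof:* See Appendix B. ■

In this setting, ZF is the only obstruction. Secure aggregation is possible exactly when no beamformer nulls a nonempty proper subset of the users while giving equal nonzero gain to the rest.

### C. One-Way Transmission With Statistical Secrecy

Feedback is not always needed to hide a signed sum. For each user $i$, put

$$\mathcal T_i=\{\mathbf 1\}\cup\{\boldsymbol a\in\mathcal T:a_i=0\}.$$

*Theorem 3 (Biased trials):* The subspace $\mathcal T_1^\circ+\dots+\mathcal T_K^\circ$ is statistically hideable by one-way schemes that know $\mathcal V$.

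*Proof:* See Appendix C. ■

This subspace contains $\mathcal T^\circ$. By Theorem 2, no scheme can go beyond $\mathcal B^\circ$.

*Corollary 1:* The largest subspace that is statistically hideable by one-way schemes is $\mathcal B^\circ$ in each of the following cases.

(a) $N=1$.

(b) Some user $j$ has $a_j=0$ for all $\boldsymbol a\in\mathcal T\setminus\{\pm\mathbf 1\}$. In this case $\mathcal B^\circ=\{\mathbf 1\}^\circ$.

*Proof:* (a) If the row $\boldsymbol A$ takes at most two distinct values, every vector in $\mathcal T$ is an integer combination of vectors in $\mathcal B$. Hence $\mathcal T^\circ=\mathcal B^\circ$.

Otherwise, every nonconstant vector of $\mathcal V$ takes at least three values. Then $\mathcal B^\circ=\{\mathbf 1\}^\circ$, and $\mathcal T$ contains at most one pair $\pm\boldsymbol a$ of nonconstant vectors. If it contains none, $\mathcal T^\circ=\{\mathbf 1\}^\circ$. If it contains one, $\mathcal T_i^\circ=\{\mathbf 1\}^\circ$ for any $i$ with $a_i\ne0$.

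(b) For each $i\ne j$, we have $\boldsymbol e_i-\boldsymbol e_j\in\mathcal T_i^\circ$. These vectors span $\{\mathbf 1\}^\circ$. ■

### D. Rayleigh Fading

*Theorem 4 (Antenna threshold):* Fix $\boldsymbol h$, and let $\boldsymbol G$ have independent $\mathcal{CN}(0,1)$ entries.

(a) If $N\ge K-1$, then almost surely no nonzero subspace is statistically hideable, even with feedback.

(b) Let $1\le N\le K-2$ and $0<p<1$. Put $\Gamma=\|\boldsymbol h\|^2/\min_k|h_k|^2$, and choose

$$L=\lceil\pi\sqrt K\rceil,\qquad \gamma^{-2}=2\Gamma\Big(\frac{(4L+2)^K}{p}\Big)^{1/(K-1-N)}. \tag{6}$$

With probability at least $1-p$ over $\boldsymbol G$, Algorithm 1 has zero leakage on $\{\mathbf 1\}^\circ$. If $P/\sigma^2\ge12/\gamma^2$, then $\ell\lceil160\ln(4\ell/\varepsilon)\rceil$ slots give error at most $\varepsilon$.

*Proof:* (a) Almost surely $\mathcal V=\mathbb C^K$, so $\mathcal B^\circ=\{\mathbf 0\}$ and Theorem 2 applies.

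(b) Fix a nonconstant $\boldsymbol a\in\{-L,\dots,L\}^K$, and suppose that its $\ell_\infty$-distance from $\mathcal V$ is below $\gamma$. Then $\mathrm{diag}(\boldsymbol h)\boldsymbol a$ is within Euclidean distance $\gamma\|\boldsymbol h\|$ of the span of $\boldsymbol h$ and the rows of $\boldsymbol G$.

Project onto the orthogonal complement of $\boldsymbol h$. The rows of $\boldsymbol G$ then span a uniformly random $N$-dimensional subspace of a $(K-1)$-dimensional space. Since two entries of $\boldsymbol a$ differ by at least one, the projection of $\mathrm{diag}(\boldsymbol h)\boldsymbol a$ has squared norm

$$\min_{z\in\mathbb C}\sum_k|h_k|^2|a_k-z|^2\ge\tfrac12\min_k|h_k|^2.$$

Its squared distance from the random subspace, divided by its squared norm, has the law $\mathrm{Beta}(\mu,N)$ with $\mu=K-1-N$. This is the law of the $\mu$-th smallest of $K-2$ independent uniform variables. The supposed event therefore has probability at most $2^K(2\gamma^2\Gamma)^\mu$.

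A union bound over at most $(2L+1)^K$ vectors gives total probability at most $p$. Outside this event, Lemma 1(b) applies with only constant vectors $\boldsymbol a$.

Finally, $c_1^K\ge(1-\frac1{2K})^K\ge\frac12$. The power condition gives $A_0\ge1/(2e)$, and Lemma 1(a) completes the proof. ■

If $N\le K/2-1$ and the ratios $|h_j/h_k|$ are bounded, the power condition in (b) is $P/\sigma^2=O(K^2p^{-2/K})$. At any lower power, the leakage is still zero, and more slots restore reliability.

### E. Discussion and Extension

*1) Rényi Differential Privacy:* Suppose that analog inputs are protected by independent $\mathcal{CN}(0,\sigma_a^2)$ noise of equal variance. Shifting user $k$ by $\Delta$ gives the order-$\alpha$ divergence $\alpha|\Delta|^2\Pi_{kk}/\sigma_a^2$, where $\boldsymbol\Pi$ is the orthogonal projection onto $\mathcal V$. Since $\sum_k\Pi_{kk}=\dim\mathcal V$, some user loses at least $\dim\mathcal V$ times as much privacy as the noisy sum alone would cost.

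When Algorithm 1 hides $\{\mathbf 1\}^\circ$, the view is a randomized function of the sum. If the users add integer noise before encoding, as in [15], every Rényi bound for the noisy sum holds unchanged for the entire view.

*2) Limitations:* We have not determined one-way statistical leakage when the bounds of Theorems 2 and 3 differ. The schemes in Theorems 1–3 may need a number of slots exponential in $K$, and we make no claim about optimal rates.

## V. EVALUATION ON EXAMPLES

The following results are consequences of the theorems. No simulation is involved.

### A. Three Users and One Adversary Antenna

After relabeling, any nonconstant row $\boldsymbol A$ gives the same $\mathcal V$ as a row $(0,1,z)$ with $z\in\mathbb C$. Table II follows from Theorems 1 and 2 and Corollary 1(a). Exactly five values of $z$ are exceptional.

TABLE II
FEASIBILITY OF SECURE AGGREGATION FOR $\boldsymbol A=(0,1,z)$

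| $z$ | One-way, perfect | One-way, statistical | Feedback, statistical |
|---|---|---|---|
| $0,\ 1$ | No | No | No |
| $-1,\ \frac12,\ 2$ | No | Yes | Yes |
| All other values | Yes | Yes | Yes |

### B. One Missing Dimension

Let $u_1,\dots,u_{K-1}$ be positive integers, and let $\mathcal V$ be the hyperplane orthogonal to $(u_1,\dots,u_{K-1},-\sum_ku_k)$. Any $\boldsymbol a\in\mathcal T$ with $a_K\neq0$ equals $\pm\mathbf 1$. By Corollary 1(b), one-way statistically secure aggregation is always possible.

By Theorem 1, perfectly secure aggregation is possible exactly when all subset sums of the $u_k$ are distinct. Finding two disjoint nonempty subsets with equal sums is NP-complete [16]. Deciding one-way perfect feasibility for rational $\boldsymbol A$ is therefore coNP-complete.

For $u_k=2^k$, all $K-1$ dimensions other than the sum can be hidden perfectly. For $u_k=1$, membership in $\mathcal T^\circ$ forces $d_1=\dots=d_{K-1}$, so only one dimension can.

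### C. Size of the Constants

For $K=20$, $N=4$, equal gains $|h_k|$, and $p=10^{-6}$, the power condition of Theorem 4 is about 55 dB. The theorem establishes feasibility and scaling. A practical design would need better constants.

## VI. CONCLUSION

We have determined, for every static adversary channel, what keyless AirComp must leak under one-way perfect secrecy and under statistical secrecy with feedback. The answers are the signed and the unsigned partial sums that the adversary can beamform, respectively. The remaining question is whether one-way statistical secrecy always reaches the feedback bound.

## APPENDIX A
## PROOF OF THEOREM 1

*Achievability.* Take $L=1$. The set $\{-1,0,1\}^K\setminus\mathcal V$ is finite and $\mathcal V$ is closed, so the hypothesis of Lemma 1(b) holds for some $\gamma>0$. Algorithm 1 then has zero leakage on $\mathcal T^\circ$ for every $n_0$. By Lemma 1(a), its error tends to zero as $n_0\to\infty$.

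*Converse.* Consider a one-way scheme with $n$ slots whose view has the same law under $\boldsymbol w$ and $\boldsymbol w+\boldsymbol d$, for all $\boldsymbol w$. Let $\boldsymbol a=\mathbf 1_S-\mathbf 1_{S'}\in\mathcal T$, with $S$ and $S'$ disjoint. We show that $\boldsymbol a^T\boldsymbol d\ne0$ forces error at least $1/2$.

Fix a frequency in $\mathbb C^n$. Let $\phi_k(w_k)$ be the characteristic function of user $k$'s signal at this frequency, given input $w_k$. For $\boldsymbol x\in\mathbb F_q^S$ and $\boldsymbol x'\in\mathbb F_q^{S'}$, put

$$F(\boldsymbol x)=\prod_{k\in S}\phi_k(x_k),\qquad F'(\boldsymbol x')=\prod_{k\in S'}\phi_k(x'_k).$$

The adversary observes $\boldsymbol a^T\boldsymbol s$, whose characteristic function is $F\,\overline{F'}$. Zero leakage gives

$$F(\boldsymbol x+\boldsymbol d_S)\,\overline{F'(\boldsymbol x'+\boldsymbol d_{S'})}=F(\boldsymbol x)\,\overline{F'(\boldsymbol x')}\quad\text{for all }\boldsymbol x,\boldsymbol x'. \tag{7}$$

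Independent Gaussian noise would multiply both sides by the same nonzero factor, so (7) also holds for a noisy adversary. We claim that

$$F(\boldsymbol x+\boldsymbol d_S)\,F'(\boldsymbol x')=F(\boldsymbol x)\,F'(\boldsymbol x'+\boldsymbol d_{S'})\quad\text{for all }\boldsymbol x,\boldsymbol x'. \tag{8}$$

This is immediate if $F$ or $F'$ vanishes identically. Otherwise, choose $\boldsymbol x'$ with $F'(\boldsymbol x'+\boldsymbol d_{S'})\ne0$. By (7), there is a constant $c$ such that $F(\boldsymbol x+\boldsymbol d_S)=cF(\boldsymbol x)$ for all $\boldsymbol x$. Iterating $q$ times gives $c^q=1$, so $\bar c=1/c$.

Now choose $\boldsymbol x$ with $F(\boldsymbol x)\ne0$. Conjugating (7) gives $F'(\boldsymbol x'+\boldsymbol d_{S'})=cF'(\boldsymbol x')$ for all $\boldsymbol x'$. This proves (8).

Multiply (8) by the characteristic functions of the remaining users and of the server's noise. As the frequency was arbitrary, the server's observation has the same law under two inputs. One is $\boldsymbol w$ shifted by $\boldsymbol d$ on $S$ only, and the other is $\boldsymbol w$ shifted by $\boldsymbol d$ on $S'$ only. Their sums differ by $\boldsymbol a^T\boldsymbol d$. If this is nonzero, the server errs with probability at least $1/2$ on one of them.

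*The last assertion.* If $\mathcal T=\{\mathbf 0,\pm\mathbf 1\}$, then $\mathcal T^\circ=\{\mathbf 1\}^\circ$. Suppose instead that $\boldsymbol a\in\mathcal T$ is nonconstant. If it has no zero entry, replace it by $(\mathbf 1+\boldsymbol a)/2\in\mathcal T$. Then $a_i\neq0=a_j$ for some $i,j$, and $\boldsymbol e_i-\boldsymbol e_j$ lies in $\{\mathbf 1\}^\circ$ but not in $\mathcal T^\circ$. ■

## APPENDIX B
## PROOF OF THEOREM 2

*Achievability.* By Lemma 2, it suffices to give a masking procedure for each $\boldsymbol d\in\mathcal B^\circ$. Discarding trials after public feedback is an idea from keyless key exchange [17].

Run $n$ trials $\boldsymbol b_1,\dots,\boldsymbol b_n$ with fair bits. The server broadcasts the set $I$ of trials in which it decodes $\boldsymbol v^T\boldsymbol b_\tau=0$. User $k$ sets

$$R_k=d_k\sum_{\tau\in I}b_{k,\tau}.$$

Suppose that all trials are decoded correctly. By (4), each accepted $\boldsymbol b_\tau$ lies in $\mathcal B$. Hence $\mathbf 1^T\boldsymbol R=\sum_{\tau\in I}\boldsymbol d^T\boldsymbol b_\tau=0$, which the server knows.

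Let $J$ be the set of constant trials. Let $\Xi$ consist of the receiver noise, the set $J$, and all $\boldsymbol b_\tau$ with $\tau\notin J$. It determines the view and $I$. Given $\Xi$, the common bits of the trials in $J$ are independent and fair.

We have $\boldsymbol R=\boldsymbol r(\Xi)+U\boldsymbol d$, where $U$ is the sum of these bits over $I\cap J$. The size of $I\cap J$ tends to infinity in probability, and the sum of a growing number of fair bits tends to the uniform law on $\mathbb F_q$. This verifies Definition 2. The broadcasts of the parallel procedures form a single message.

*Converse.* We use the Hellinger argument for two-party protocols from [18]. Let $\boldsymbol d\in\mathcal D$ and $\mathbf 1_S\in\mathcal B$ satisfy $\mathbf 1_S^T\boldsymbol d\ne0$.

Call the following the *transcript*: the partial sums $\mathbf 1_S^T\boldsymbol s$ and $\mathbf 1_{S^c}^T\boldsymbol s$ in every slot, together with the server's noise, randomness, and broadcasts. The transcript is a function of the view, and it determines the server's output.

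For $i,j\in\{0,1\}$, let $Q_{ij}$ be its law when $\boldsymbol w$ is shifted by $i\boldsymbol d$ on $S$ and by $j\boldsymbol d$ on $S^c$. By induction over the slots, the private randomness of the two groups is independent given the past transcript. The conditional law of each group's next partial sum therefore depends only on that past and on the group's own input.

Define a reference law by drawing each partial sum from the average of its two possible conditional laws. With respect to this law, $Q_{ij}$ has a density of the form $f_ig_j$. Let $\mathrm{BC}$ denote the Bhattacharyya coefficient. Since $\sqrt{g_0g_1}\le(g_0+g_1)/2$,

$$\mathrm{BC}(Q_{00},Q_{11})=\int\sqrt{f_0f_1}\sqrt{g_0g_1}\le\frac{\mathrm{BC}(Q_{00},Q_{10})+\mathrm{BC}(Q_{01},Q_{11})}{2}.$$

In each pair on the right, the input sums differ. The server's output thus defines an event of probability at least $1-\varepsilon$ under one law and at most $\varepsilon$ under the other. By the Cauchy–Schwarz inequality on this event and its complement, each coefficient is at most $2\sqrt\varepsilon$. Total variation distance is at least $1-\mathrm{BC}$, which gives (5). ■

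## APPENDIX C
## PROOF OF THEOREM 3

By Lemma 2, it suffices to give a one-way masking procedure for each $\boldsymbol d\in\mathcal T_i^\circ$. We bias the bits so that constant trials are much more frequent than trials in which the server misjudges $\boldsymbol d^T\boldsymbol b$.

*Biasing.* For small $\nu>0$, let $\Pr(b_k=1)=\nu$ for $k\ne i$. Let $\Pr(b_i=0)=\pi_0$, where

$$\pi_0(1-\nu)^{K-1}=(1-\pi_0)\nu^{K-1}=:\beta.$$

The outcomes $\mathbf 0$ and $\mathbf 1$ then both have probability $\beta$, and $\beta\sim\pi_0\sim\nu^{K-1}$ as $\nu\to0$.

*Prediction.* Given $\boldsymbol v^T\boldsymbol b$, the server picks any $\boldsymbol b'\in\{0,1\}^K$ with $b'_i=1$ and $\boldsymbol v^T\boldsymbol b'=\boldsymbol v^T\boldsymbol b$. It predicts $\boldsymbol d^T\boldsymbol b'$, or zero if there is no such vector.

- If $b_i=1$, then $\boldsymbol b-\boldsymbol b'\in\mathcal T_i$ by (4), and the prediction is correct.
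- If $\boldsymbol b=\mathbf 0$, the observation is the same as for $\boldsymbol b=\mathbf 1$. The prediction is then $\boldsymbol d^T\mathbf 1=0$, which is again correct.

An error therefore requires $b_i=0$ and $\boldsymbol b\ne\mathbf 0$. This has probability at most $\varepsilon_1=(K-1)\nu\pi_0=O(\nu^K)$. Fix $\nu$ so small that $2\varepsilon_1<1/2$ and

$$H_2(2\varepsilon_1)+2\varepsilon_1\log_2q<\beta/2. \tag{9}$$

*Error correction.* We use a common linear syndrome, as in Körner and Marton [19]. Run $n$ trials, and let $\boldsymbol B_k\in\mathbb F_q^n$ collect the bits of user $k$. Put $r_0=\lfloor\beta n/(2\log_2q)\rfloor$. Let $\boldsymbol M\in\mathbb F_q^{(r_0+1)\times n}$ be public and uniformly random, with first row $\boldsymbol M_0$ and remaining rows $\boldsymbol M_1$.

User $k$ announces $\boldsymbol M_1\boldsymbol B_k$ and sets $R_k=d_k\boldsymbol M_0\boldsymbol B_k$.

Write $\boldsymbol X=\sum_kd_k\boldsymbol B_k$. The server knows $\boldsymbol M_1\boldsymbol X$. With probability tending to one, its vector of predictions is within Hamming distance $2\varepsilon_1n$ of $\boldsymbol X$. The ball of that radius has at most $2^{n(H_2(2\varepsilon_1)+2\varepsilon_1\log_2q)}$ points, and each wrong point matches the syndrome with probability $q^{-r_0}$. By (9), the server recovers $\boldsymbol X$ with probability tending to one. It then knows $\mathbf 1^T\boldsymbol R=\boldsymbol M_0\boldsymbol X$.

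*Secrecy.* Let $J$ be the set of constant trials, and let $\boldsymbol c\in\{0,1\}^J$ hold their common bits. Given $J$, the other trials, and the noise, $\boldsymbol c$ is uniform. Moreover, $|J|\ge\beta n$ with probability tending to one.

We use the leftover hash lemma [20]: if $\boldsymbol c$ is uniform on $2^j$ points and $M$ is drawn independently from a universal family with $Q$ outputs, then $(M,M(\boldsymbol c))$ is within total variation distance $\frac12\sqrt{Q/2^j}$ of $M$ paired with an independent uniform output.

Uniform linear maps form a universal family. Let the subscript $J$ select the columns in $J$. When $|J|\ge\beta n$, the pair $(\boldsymbol M_{0,J}\boldsymbol c,\boldsymbol M_{1,J}\boldsymbol c)$ is, on average over $\boldsymbol M$, within

$$\tfrac12\sqrt{q^{r_0+1}2^{-\beta n}}\le\tfrac12\sqrt q\,2^{-\beta n/4}$$

of uniform.

Let $\Xi$ consist of the noise, $J$, the nonconstant trials, and $\boldsymbol M_{1,J}\boldsymbol c$. For a given $\boldsymbol M$, it determines the view, including all announcements. Also, $\boldsymbol R=\boldsymbol r(\Xi)+U\boldsymbol d$ with $U=\boldsymbol M_{0,J}\boldsymbol c$.

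Both the failure probability and the distance in Definition 2 thus tend to zero on average over $\boldsymbol M$. For each $n$, fix a matrix for which their sum is at most its average. This gives the required procedure. ■
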